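# Reconstructing Network-Wide Data From the Exact Broadcasts of One Node in Asynchronous Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Asynchronous broadcast algorithms are often considered private because raw data stay on the devices. We prove that, in exact arithmetic, the estimates broadcast by any one node expose the data of the whole network, on every connected graph. For logistic regression started at zero and almost every data set, polynomially many broadcasts determine all label-signed feature vectors, up to order and positive scaling. The listener needs no knowledge of the graph, the activation order or the (rational) step sizes. This result is information-theoretic. For generic linearly independent features and logistic or squared loss, the broadcasts reveal the span of all features. A polynomial-time attack then recovers every feature vector up to scale, provided each has two coordinates of its own. For broadcast averaging on $m$ nodes with a fixed rational weight, a listener who knows the graph and the activation order recovers all inputs from $O(m)$ broadcasts of one node, with high probability. This count is optimal up to a constant.

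**INDEX TERMS** Asynchronous algorithms, broadcast gossip, data reconstruction, decentralized data analytics, privacy.

## I. INTRODUCTION

Privacy is a principal reason for moving data analytics from the Cloud into the network. Zhao [1] gives this motivation for the Fast Decentralized Data Analytics (FDDA) algorithm and lists data privacy among its merits. Three features of such an algorithm appear to protect a remote node. a) Distance. Its contribution is mixed with many others before it reaches a listener. b) Asynchrony. The listener does not know which remote nodes have transmitted. c) Local step sizes. The weights of remote gradients depend on counters that the listener cannot see.

We ask whether these features keep any sample out of the information available at a single node. For logistic regression with generic data and exact arithmetic, we show that they do not, whatever the topology.

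## II. RELATED WORK

Random broadcast averaging was analyzed by Aysal *et al.* [2] and extended to convex optimization by Nedić [3]. FDDA adds the neighbors' most recent gradients to her update. Topology [4] and asynchronous step sizes [5] have been proposed as sources of privacy. Those works protect the subgradients of general convex functions, whereas our gradients come from a finite data set. Amplification of differential privacy by gossip is studied in [6].

The closest attack is due to El Mrini, Cyffers and Bellet [7]. They treat synchronous gossip with a known matrix, where the set of recoverable inputs depends on the graph, and they approximately recover gradients in decentralized gradient descent. Sundaram and Hadjicostis [8] showed that synchronous iterations with known *generic* weights let every node compute all inputs. That conclusion fails for equal weights. Dekker *et al.* [9] and Yu *et al.* [10] attack secure neighborhood sums using colluding nodes. In federated learning, SPEAR [11] uses low rank and sparsity to recover a batch from a directly observed gradient.

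Several of our tools have precedents. The union bound over a finite vector space follows Haeupler's analysis of network coding [12], although we have no random coding coefficients. Private coordinates are the anchors of separable matrix factorization [13]. Fefferman [14] identified sigmoid networks through their poles. We combine a pole argument with Ax's theorem [15] and with a count of derivations of the kind used by Kirby [16].

To our knowledge, no earlier result proves reconstruction of remote samples on every graph with the graph and the schedule hidden. We make three contributions, all in exact arithmetic.

1) With a known graph and schedule, broadcast averaging reveals all inputs after an optimal-order number of messages (Theorem 7).
2) Without this knowledge, broadcast learning reveals the span of generic independent features, which gives an efficient attack on features with private coordinates (Theorem 8).
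3) For the logistic loss and almost all data, every label-signed sample is determined up to positive scaling, with no condition on sparsity or dimension (Theorem 9).

## III. PROBLEM FORMULATION

Consider a connected undirected graph with $m\ge2$ nodes. There are $N$ samples $(a_s,b_s)$ with $a_s\in\mathbb R^n$. Each is stored at one node, and no node stores more than $N_{\max}$. The objective $F_j$ of node $j$ is the sum over its samples of one of the losses

$$\log\big(1+\exp(-b_s\langle a_s,x\rangle)\big),\quad b_s=\pm1,\qquad\text{or}\qquad \tfrac12(\langle a_s,x\rangle-b_s)^2,\quad b_s\neq0 .$$

The nodes have independent Poisson clocks of rate one. The sequence of nodes whose clocks tick is the *schedule*. When its clock ticks, node $i$ broadcasts its estimate $x^i$ and the gradient $\nabla F_i(x^i)$. Every neighbor $j$ then computes

$$
\begin{aligned}
y&=\theta x^i+(1-\theta)x^j,\\
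x^j&\leftarrow(1-\alpha\lambda)y-\alpha\nabla F_j(y)-\rho\sum_{v}\nabla F_v(\hat x^v).
\end{aligned}\tag{1}
$$

The sum is over the neighbors $v$ of $j$ that have broadcast so far, including $i$, and $\hat x^v$ is the last estimate sent by $v$. For $\lambda=0$, (1) is unconstrained FDDA. For $\rho=0$, it is the unconstrained method of [3] with a ridge term. *Broadcast averaging* is the update $x^j\leftarrow y$, with the private inputs as initial estimates.

A passive listener records the estimates $Y_1,Y_2,\dots$ broadcast by one arbitrary node, called node 1. Let $Y(t)$ be the matrix whose rows are those sent by time $t$. Their expected number is $t$. We number the nodes by nondecreasing distance from node 1, so every other node has a neighbor with a smaller number.

## IV. ALGORITHM DESIGN

### A. RECONSTRUCTION FROM THE SPAN

The first attack uses only the recorded matrix.

**Algorithm 1** Blind Reconstruction of Sparse Samples

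1. Group the nonzero columns of $Y(t)$ into classes of parallel vectors.
2. Form $\hat C$ from one column of every class with at least two members. For the logistic loss, choose signs that make these columns nonnegative.
3. Solve $Y(t)=\hat C\hat A$ and return the rows of $\hat A$.

### B. RECONSTRUCTION WITHOUT SPARSITY

The second attack is a decision rule for the logistic loss. We do not claim that it is efficient. Given $m,N,n$ and $\delta\in(0,1)$, put

$$t_0=2\big(3mNn+\ln\tfrac3\delta\big),\qquad \ell=\lceil3mt_0\rceil,\qquad t_1=2\big(m(2N\ell+3)+\ln\tfrac3\delta\big).$$

**Algorithm 2** Blind Reconstruction of Logistic Samples

1. Record the $K$ broadcasts made by time $t_1$. Let $K_0$ be the number made by time $t_0$.
2. Call a *candidate run* any choice of a connected graph on $m$ nodes, an allocation of $N$ samples, rational parameters obeying Assumption 1 below, and a finite schedule in which node 1 broadcasts $K$ times, the $K_0$-th time within the first $\ell$ ticks.
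3. Return any data set on which some candidate run produces $Y_1,\dots,Y_K$.

## V. INTERPRETATION OF THE PROPOSED ALGORITHMS

### A. ALGORITHM INTERPRETATION

Starting from zero, every estimate is a combination of feature vectors. Hence $Y(t)=CA$, where $A$ has rows $a_s$ and $C$ is unknown. Once $C$ has full column rank, the columns of $Y(t)$ satisfy the same linear relations as those of $A$. Algorithm 1 reads off these relations.

When $N>n$, the span generally says nothing. Algorithm 2 relies instead on the nonlinearity. Each logistic gradient contributes a sigmoid term whose vector coefficient is a multiple of one sample. We will show that any other explanation of the broadcasts must reproduce such a term for every sample.

### B. ASSUMPTIONS

*Assumption 1:* In (1), all estimates start at zero, $0<\theta<1$ and $\lambda\ge0$. The gains $\alpha$ and $\rho$ are fixed functions of the node and of the schedule so far, with $\alpha>0$ and $\alpha\lambda<1$. Either $\rho$ is always zero or it is always positive.

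*Assumption 2:* Each $a_s$ is supported on a prescribed set of coordinates, and one can select a different coordinate from each of these $N$ sets.

*Assumption 3:* Each prescribed support contains two coordinates that belong to no other support.

*Remark 1:* Assumption 1 includes the choice in [1], where $\theta=1/2$ and $\alpha=\rho$ is the reciprocal of the local update count. Assumption 2 says that generic vectors with the given supports are linearly independent. It allows dense features when $N\le n$. Under it, "almost all" refers to Lebesgue measure on the permitted entries.

### C. A TOY EXAMPLE

Let node 1 be the center of a star with leaves 2 and 3, and let the inputs be $x_1,x_2,x_3$. Under synchronous averaging with equal weights, the center's values depend only on $x_1$ and $x_2+x_3$. Under broadcast averaging with $\theta=1/2$ and schedule $1,2,1,3,1$, the center sends

$$x_1,\qquad \frac{3x_1+x_2}{4},\qquad \frac{11x_1+3x_2+2x_3}{16}.$$

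These determine all three inputs. Asynchrony has removed the symmetry that protected the leaves.

## VI. RECONSTRUCTION ANALYSIS

The main results are Theorems 7–9. We first establish the lemmas they require.

Cut the schedule into consecutive *passes*. A pass ends as soon as nodes $m,m-1,\dots,1$ have broadcast in this order, with other ticks allowed in between. Every node is updated in every pass. A *sweep* is a block of three passes.

**Lemma 1:** A sum of $r$ independent rate-one exponential variables exceeds $2(r+\ln\frac1\delta)$ with probability at most $\delta$. In particular, $r$ passes end by time $2(rm+\ln\frac1\delta)$ with probability at least $1-\delta$.

*Proof:* For the sum $Z$, apply Markov's inequality to $\mathbb E\exp(Z/2)=2^r$. A pass consists of $m$ independent exponential waiting times. □

For the logistic loss, the proofs write $a_s$ for $b_sa_s$, and we put $\sigma(z)=1/(1+\exp z)$.

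An *evaluation* $e$ is a computation of the gradient of one sample $s(e)$ at one vector. An *update evaluation* is made at the vector $y$ in (1). If $\rho>0$, we also count *broadcast evaluations*, made at the estimate being sent. Repeated broadcasts with no update of the sender in between count once. There are at most $N$ evaluations per tick, and we order them by time, breaking ties arbitrarily.

Let $z_e$ be the inner product of $a_{s(e)}$ with the vector at which $e$ is made. The negative gradient is $u_ea_{s(e)}$, where $u_e=\sigma(z_e)$ for the logistic loss and $u_e=b_{s(e)}-z_e$ for the squared loss.

**Lemma 2:** Under Assumption 1 and for a fixed schedule, there are nonnegative constants $g$ and $G$, independent of the data values, such that

$$z_e=\sum_{f<e}g(e,f)\,u_f\,\langle a_{s(e)},a_{s(f)}\rangle,\qquad Y_k=\sum_fG(k,f)\,u_f\,a_{s(f)} .\tag{2}$$

If $f$ is an update evaluation, then $g(e,f)>0$ for all later evaluations $e$ of the same sample. Moreover, $G(k,f)>0$ whenever $Y_k$ ends a pass that begins after $f$.

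*Proof:* Expand (1), treating each $u_fa_{s(f)}$ as a formal symbol. An update evaluation enters its own node with coefficient $\alpha>0$. A positive coefficient stays positive at its node and is transmitted to all neighbors by a broadcast. A pass carries it along a shortest path to node 1. □

Next, let $\mathbb F_p$ be a prime field and let $\gamma\in\mathbb F_p\setminus\{0,1,-1\}$. Let $W_i$ be the invertible map on $\mathbb F_p^m$ that replaces $x_j$ by $x_i+\gamma(x_j-x_i)$ at every neighbor $j$ of $i$. Put $\Omega=\mathbb F_p^m\setminus\{0\}$.

**Lemma 3:** Every $f:\Omega\to\mathbb R$ satisfies

$$\frac12\sum_{i\ne1}\sum_{x\in\Omega}\big(f(W_ix)-f(x)\big)^2+\sum_{x:\,x_1\ne0}f(x)^2\ \ge\ \frac1{12}\sum_{x\in\Omega}f(x)^2 .\tag{3}$$

*Proof:* Suppose $x\in\Omega$ has $x_1=0$, and let $i$ be its first nonzero position. Call $W_ix$ and $W_i^{-1}x$ the children of $x$.

In the child $y=W_i^{\pm1}x$, every entry before position $i$ is either $0$ or $c=(1-\gamma^{\pm1})x_i\neq0$. The value $c$ occurs, since $i$ has an earlier neighbor. Also $y_i=x_i\notin\{0,c\}$. Thus $y$ determines $c$ as its first nonzero entry, and $i$ as its first position with an entry outside $\{0,c\}$. The ratio $c/y_i$ determines the sign, since $\gamma\ne\gamma^{-1}$.

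Hence the two children are distinct and every vector has at most one parent. The first nonzero position decreases from parent to child. We obtain a binary forest on $\Omega$ whose leaves are the vectors with $x_1\ne0$.

Distinct edges of the forest give distinct terms of the double sum in (3). For a parent $x$ and a child $y$,

$$(f(x)-f(y))^2\ge\tfrac13f(x)^2-\tfrac12f(y)^2 .$$

After summation, $f(x)^2$ has coefficient at least $\frac12(\frac23-\frac12)=\frac1{12}$ if $x$ is not a leaf, and at least $1-\frac14$ if it is. □

In the next two lemmas, $U\subset\mathbb R^q$ is open and connected, and $\mathcal M$ is the field of quotients of real-analytic functions on $U$. Transcendence degrees are over $\mathbb R$.

**Lemma 4** (Ax [15], Theorem 3): Let $w_1,\dots,w_d$ be analytic on $U$ and linearly independent over $\mathbb Q$ modulo constants. Then

$$\operatorname{trdeg}\mathbb R(w_1,\dots,w_d,\exp w_1,\dots,\exp w_d)\ge d+r,$$

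where $r$ is the rank over $\mathcal M$ of the Jacobian matrix of $(w_1,\dots,w_d)$.

**Lemma 5:** Let $\mathbb R\subset T\subset S$ be $\mathbb Q$-vector spaces of analytic functions on $U$, with $\dim S/\mathbb R<\infty$. Let $\mathcal B\subset\mathcal M$ be a field containing $\mathbb R$, the coordinate functions and $\exp T$. Suppose that

$$\operatorname{trdeg}\mathcal B\le q+\dim T/\mathbb R,\qquad S\subset\mathcal B(\exp S).$$

If $z_1,\dots,z_r\in S\setminus T$ and $z_i\ne\pm z_j$ for $i\ne j$, then the functions $1$, $\sigma(z_i)$ and $\sigma'(z_i)$, $1\le i\le r$, are linearly independent over $\mathcal B$.

*Proof:* Extend a basis $w_1,\dots,w_d$ of $T/\mathbb R$ to a basis $w_1,\dots,w_{d'}$ of $S/\mathbb R$. Append a real multiple of each coordinate function, keeping the family independent modulo constants. Each choice excludes only countably many multiples.

Apply Lemma 4 and discard the $q$ appended exponentials. The coordinates, the $w_l$ and the $X_l=\exp w_l$ then generate a field of transcendence degree at least $d'+q$. This field lies in $\mathcal B(\exp S)$, which is algebraic over $\mathcal B(X_{d+1},\dots,X_{d'})$. Hence $X_{d+1},\dots,X_{d'}$ are algebraically independent over $\mathcal B$.

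After dividing the $w_l$ by an integer, we have $\exp z_i=\beta_iX^{v_i}$. Here $\beta_i\in\exp T$, and $v_i\neq0$ is an integer vector of exponents of $X_{d+1},\dots,X_{d'}$. A linear relation over $\mathcal B$ is therefore an identity of rational functions in these variables.

Substitute $X_l=\zeta^{k_l}$, with integers $k_l$ such that $v\mapsto\langle k,v\rangle$ is injective on the set $\{0,\pm v_1,\dots,\pm v_r\}$. Since $\sigma(-z)=1-\sigma(z)$ and $\sigma'$ is even, we may assume $n_i=\langle k,v_i\rangle>0$. The pairs $(n_i,\beta_i)$ are distinct. Evaluate the $\beta_i$ and the coefficients at a point of $U$ where the pairs remain distinct and all nonzero coefficients are defined and nonzero.

Among the indices with a nonzero coefficient, choose $i$ with $n_i$ largest. The point

$$\zeta_0=\beta_i^{-1/n_i}\exp(\pi\sqrt{-1}/n_i)$$

is a simple pole of $\sigma(z_i)=1/(1+\beta_i\zeta^{n_i})$ and a double pole of $\sigma'(z_i)$. For any other such index $j$, the number $\beta_j\zeta_0^{n_j}$ has argument $\pi n_j/n_i\in(0,\pi]$. It could equal $-1$ only if $(n_j,\beta_j)=(n_i,\beta_i)$. The pole cannot cancel, so the relation is trivial. □

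The *isolated run* of sample $s$ is obtained by setting $a_s=(\xi,0,\dots,0)$ and all other feature vectors to zero. Denote the successive update evaluations of $s$ by $A_1,A_2,\dots$.

**Lemma 6:** Under Assumption 1, in the isolated logistic run of $s$:

(i) The functions $\sigma(z_e)$ of $\xi$, over all evaluations $e$ of $s$, are linearly independent over $\mathbb R$.

(ii) The function $z_{A_{l+1}}$ is not a real linear combination of $1$ and the $z_e$ with $e\le A_l$.

*Proof:* Evaluations of other samples have $z_e=0$ and contribute nothing, so we ignore them. Let $j$ be the node of $s$. We claim that the rows $g(e,\cdot)$ and $g(f,\cdot)$ differ whenever $e<f$.

If an update evaluation $h$ satisfies $e\le h<f$, then $g(f,h)>0=g(e,h)$. Otherwise $e$ is the broadcast evaluation made after $l$ updates, and $f=A_{l+1}$.

If $l=0$, the broadcast gives $e$ a positive coefficient at every neighbor of $j$, so $g(f,e)>0=g(e,e)$. If $l\ge1$, let $\alpha$ be the gain of $A_l$. Until the next update of $j$, the coefficient of $A_l$ equals $\alpha$ at $j$. At every other node it starts at zero and, by (1), stays strictly below $\alpha$. Hence $g(f,A_l)<\alpha=g(e,A_l)$. This proves the claim.

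Now $z_e=\xi^2\sum_{h<e}g(e,h)\sigma(z_h)$ is nonnegative and vanishes at $\xi=0$. The first evaluation has $z=0$ and $\sigma(z)=1/2$. Suppose the $z_h$ with $h<f$ are distinct. Lemma 5, with $T=\mathbb R$, $\mathcal B=\mathbb R(\xi)$ and $S$ spanned by $\mathbb R$ and these $z_h$, shows that their sigmoids are independent. By the claim, $z_f$ differs from each of them. Induction proves (i).

Finally, $\xi^2\sigma(z_{A_l})$ occurs in $z_{A_{l+1}}$ and in no $z_e$ with $e\le A_l$. Setting $\xi=0$ excludes a constant term, so (i) gives (ii). □

### A. RECONSTRUCTION OF INPUTS

**Theorem 7:** Consider broadcast averaging with rational $\theta\in(0,1)$. Let $p$ be a prime dividing neither the denominator of $\theta$ nor the numerators of $\theta$, $1-\theta$ and $2-\theta$. With probability at least $1-p^m\exp(-t/12)$, the linear map from the $m$ inputs to $Y(t)$ is injective.

For $\theta=1/2$, a listener who knows the graph and the schedule therefore recovers all inputs by time $12(m\ln5+\ln\frac1\delta)$, with probability at least $1-\delta$.

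*Proof:* See APPENDIX A. □

### B. BLIND RECONSTRUCTION OF SAMPLES

**Theorem 8:** Let Assumptions 1 and 2 hold, and fix the labels. For almost all features, with probability at least $1-\delta$, the rows of $Y(t)$ span exactly $\operatorname{span}\{a_1,\dots,a_N\}$ in each of the following cases.

(a) The loss is logistic or squared, and $t\ge2(3mN+\ln\frac1\delta)$.

(b) The loss is logistic, or it is squared and $\rho=0$. In addition, $\lambda=0$, $\theta$ and $p$ are as in Theorem 7, and $t\ge C_0(mN_{\max}\ln p+\ln\frac1\delta)$ for an absolute constant $C_0$.

If Assumption 3 also holds, Algorithm 1 then returns all $a_s$, up to order and nonzero factors, in polynomially many arithmetic operations. For the logistic loss it returns positive multiples of the $b_sa_s$.

*Proof:* See APPENDIX B. □

**Theorem 9:** Let the loss be logistic, let $N$ and $n$ be arbitrary, and let Assumption 1 hold with rational parameters. For almost every $(a_1,\dots,a_N)\in\mathbb R^{Nn}$ and all labels, the following holds with probability at least $1-\delta$. The true data set is a valid output of Algorithm 2, and every valid output $(a'_s,b'_s)_{s\le N}$ satisfies

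$$b'_{\pi(s)}a'_{\pi(s)}=c_s\,b_sa_s,\qquad s=1,\dots,N,$$

for a permutation $\pi$ and numbers $c_s>0$. The listening time is $t_1=O(m^3N^2n\ln\frac3\delta)$.

*Proof:* See APPENDIX C. □

*Remark 2:* At least $m$ broadcasts are needed in Theorem 7, and at least $N$ in Theorem 8. For fixed $\theta$ and $\delta$, Theorem 7 is therefore optimal up to a constant on every graph. So is Theorem 8(b) when all nodes hold equally many samples. We do not claim that the time in Theorem 9 is optimal.

*Remark 3:* Theorem 9 has no direct analogue for the other two tasks. In averaging, a hidden first tick by a node $i\ne1$ cannot be distinguished from a change of the inputs. For the squared loss, multiplying the data matrix and label vector of a node by an orthogonal matrix leaves its objective unchanged.

## VII. CASE STUDY

We discuss the scope of the theorems in three applications. No numerical experiments are reported.

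### A. AVERAGING WITH PERTURBED INPUTS

Suppose each node adds noise to its input once, as in [6], and the network then runs broadcast averaging. By Theorem 7, a listener who knows the graph and the schedule recovers all noisy inputs in time $O(m)$ with high probability. On this event, mixing adds no protection to that of the local noise.

Polynomial precision suffices. Let $\theta=1/2$, and suppose full rank is reached within $L$ ticks. The coefficient matrix has stochastic rows with entries in $2^{-L}\mathbb Z$. A nonsingular $m\times m$ submatrix has determinant at least $2^{-mL}$ and cofactors at most one in absolute value. A rounding error of $\varepsilon$ per tick thus causes a reconstruction error of at most $mL2^{mL}\varepsilon$. For fixed $\delta$ we have $L=O(m^2)$, so $O(m^3)$ extra bits are enough.

### B. DECENTRALIZED LEAST SQUARES

Theorem 8 applies to underdetermined systems. When $N<n$, it also gives an exact membership test. Every stored feature vector lies in the observed span, while an independent vector with a density almost surely does not.

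The span conclusion extends to discrete data. After $L$ ticks, the nonzero minor found in Appendix B is a polynomial of degree at most $2NL$ in the features. If the permitted entries are independent and uniform on $Q$ values, it vanishes with probability at most $2NL/Q$, by the Schwartz–Zippel lemma. The overdetermined least-squares and tomography experiments of [1] are not covered.

### C. DECENTRALIZED LOGISTIC REGRESSION

Theorem 9 applies however many samples the network holds. If the features are known to be nonnegative, the signs of the recovered vectors also give the labels. The theorem concerns almost every data set, so it does not certify a particular one. It makes no claim about which node owns a sample or about recovery at machine precision.

## VIII. CONCLUSION

In exact arithmetic, no connected topology hides generic logistic samples from a listener at one node, even when the graph, the schedule and the step sizes are unknown. Generic features with private coordinates can be recovered efficiently. For averaging with a known graph and schedule, all inputs are exposed after an optimal-order number of messages. A privacy guarantee for these algorithms therefore needs a further ingredient, such as noise, limited precision or computational hardness.

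## APPENDICES

### APPENDIX A: PROOF OF THEOREM 7

The coefficient matrix of the broadcasts has rational entries whose denominators are prime to $p$. It suffices to show that its reduction modulo $p$ has rank $m$. The reduced process applies the maps $W_i$ with $\gamma=1-\theta\notin\{0,1,-1\}$.

Start this process at $x\in\Omega$, and kill it when node 1 broadcasts a nonzero value. Its generator is

$$(\mathcal Lf)(x)=\sum_{i\ne1}\big(f(W_ix)-f(x)\big)+\mathbf 1_{\{x_1=0\}}\big(f(W_1x)-f(x)\big)-\mathbf 1_{\{x_1\ne0\}}f(x).$$

Every $W_i$ permutes $\Omega$, and $W_1$ permutes $\{x\in\Omega:x_1=0\}$. For the counting inner product, $-\langle f,\mathcal Lf\rangle$ therefore equals the left side of (3) plus a nonnegative term. Lemma 3 gives $\langle f,\mathcal Lf\rangle\le-\|f\|^2/12$.

The survival probability $f_t=\exp(t\mathcal L)\mathbf 1$ thus satisfies $\frac{d}{dt}\|f_t\|^2\le-\frac16\|f_t\|^2$. Consequently,

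$$\sum_{x\in\Omega}f_t(x)\le\|\mathbf 1\|\,\|f_t\|\le p^m\exp(-t/12).$$

If the rank at time $t$ is below $m$, some $x\in\Omega$ has survived. The union bound completes the proof. □

### APPENDIX B: PROOF OF THEOREM 8

*Reduction to isolated runs.* Fix a finite schedule with $K$ broadcasts of node 1. Let $h_s(\xi)\in\mathbb R^K$ list their first coordinates in the isolated run of $s$, and put $V_s=\operatorname{span}\{h_s(\xi):\xi\in\mathbb R\}$. It suffices to find linearly independent vectors $v_s\in V_s$, $s=1,\dots,N$.

Indeed, by multilinearity of a nonzero minor, there are then numbers $\xi_s$ for which the $h_s(\xi_s)$ are independent. Let $a_s$ equal $\xi_s$ at the coordinate selected for it in Assumption 2, and zero elsewhere. The coordinates of (1) decouple, so the $h_s(\xi_s)$ are columns of $Y$. Some $N\times N$ minor of $Y$ is therefore a nonzero real-analytic function of the permitted entries, and it vanishes only on a null set.

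By (2), the rows of $Y$ lie in the span of the features. Rank $N$ gives equality of the spans. There are countably many finite schedules, so one null set serves for all of them.

*The spaces $V_s$.* We have $h_s(\xi)=\xi\sum_eG(\cdot,e)u_e(\xi)$, summed over the evaluations of $s$. For the logistic loss, Lemma 6(i) gives

$$G(\cdot,e)\in V_s\quad\text{for every update evaluation $e$ of $s$.}\tag{4}$$

For the squared loss, $u_e=b_s-\xi^2\sum_fg(e,f)u_f$. Define the depth of $e$ as the largest $d$ for which there is a chain $f_0<\dots<f_d=e$ of evaluations of $s$ with all $g(f_i,f_{i-1})>0$. Then $u_e/b_s$ is a polynomial in $-\xi^2$ with nonnegative coefficients, and its degree is the depth of $e$.

The depths of $A_1,A_2,\dots$ strictly increase. When $\rho=0$, there are no other evaluations, so the $u_e$ are independent and (4) holds again. When $\rho>0$, a broadcast evaluation before $A_1$ has depth zero. One between $A_l$ and $A_{l+1}$ has depth one more than that of $A_l$, and hence at most that of $A_{l+1}$.

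*Case (a).* By Lemma 1, we may assume that $N$ sweeps are complete. Let $e$ be the second update evaluation of sample $s$ in sweep $s$.

For the logistic loss, take $v_s=G(\cdot,e)$. For the squared loss, let $d$ be the depth of $e$, and take for $v_s$ the coefficient vector of $b_s\xi(-\xi^2)^d$ in $h_s$. All evaluations of $s$ before sweep $s$ have depth below $d$.

In both cases $v_s\in V_s$ vanishes on the broadcasts before sweep $s$. By Lemma 2, it is positive on the last broadcast of that sweep. The $v_s$ are therefore independent.

*Case (b).* Divide time into consecutive windows with two phases. The first phase ends when every node has been updated. The second ends when the broadcasts of node 1 in that phase would determine all inputs of an averaging process started at its beginning.

Since $\lambda=0$, the coefficient of an update evaluation is injected at its node and then evolves by broadcast averaging. Thus $G(\cdot,e)$ is a positive multiple of the observed response to a unit injection at that update. We claim that the $m$ responses to the first updates of the $m$ nodes in a window are independent on the second phase of that window.

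Take a nontrivial combination of these injections. Consider the last tick with a nonzero injection, say at node $j$ upon a broadcast of node $i$. Before this tick, $j$ has not been updated in the window and has value zero. If $i$ has a nonzero value, it keeps that value. Otherwise the new value of $j$ is the nonzero injection. In either case the state is nonzero after this tick. Later ticks are invertible, so the second phase produces a nonzero broadcast. This proves the claim.

Responses vanish on earlier windows. The responses from $N_{\max}$ windows are therefore jointly independent. Assign the samples of each node to different windows and apply (4) to obtain the $v_s$.

The durations of the two phases exceed $t$ with probabilities at most $m\exp(-t)$ and $p^m\exp(-t/12)$. All phases are independent by the strong Markov property. The total duration is thus stochastically dominated by $N_{\max}(\ln m+12m\ln p)$ plus twelve times a sum of $2N_{\max}$ independent rate-one exponentials. Lemma 1 gives the stated time.

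*Algorithm 1.* We have $Y=CA$ with $C$ of full column rank. Two nonzero columns of $Y$ are parallel exactly when the corresponding columns of $A$ are. For almost all entries, this happens exactly when both are supported on the same single row.

By Assumption 3, the algorithm selects one column per sample. Hence $\hat C$ is $C$ with its columns permuted and rescaled, and $\hat A$ is $A$ with its rows permuted and inversely rescaled. For the logistic loss, $C\ge0$ by (2), so the factors are positive. □

### APPENDIX C: PROOF OF THEOREM 9

The number of ticks by time $t_0$ is Poisson with mean $mt_0$, and it exceeds $3mt_0$ with probability at most $\exp(-mt_0)\le\delta/3$. Together with Lemma 1, this shows that the following hold with probability at least $1-\delta$:

- At least $Nn$ sweeps end by time $t_0$.
- At most $\ell$ ticks occur by time $t_0$.
- At least $2N\ell+3$ passes end by time $t_1$.

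Fix such a schedule. The true run is then a candidate run. Regard its quantities as analytic functions of $a=(a_1,\dots,a_N)\in\mathbb R^{Nn}$. We use two facts.

(F1) No two nonzero $z_e$ are negatives of each other. Indeed, by (2), all of them are nonnegative when the entries of $a$ are positive.

(F2) If $e$ is an update evaluation of $s$ other than the first, every $f$ with $z_f=z_e$ is an evaluation of $s$. Indeed, in the isolated run of $s$, $z_e\ne0$ by Lemma 6(ii), while $z_f=0$ for all other samples.

**Step 1: The Jacobian of $(Y_1,\dots,Y_{K_0})$ has rank $Nn$ over $\mathcal M$.**

Number the evaluations $1,2,\dots$ and put

$$T_h=\mathbb R+\operatorname{span}_{\mathbb Q}\{z_e:e\le h\},\qquad \mathcal B_h=\mathbb R(a,\exp T_h).$$

By (2) and induction, $T_h\subset\mathcal B_{h-1}$, and every $\mathcal B_h$ is closed under partial differentiation. Also $\operatorname{trdeg}\mathcal B_h\le Nn+\dim T_h/\mathbb R$.

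Let $J_r$ be the Jacobian of the broadcasts in the first $r\ge0$ sweeps, and let $h_0$ be the number of evaluations in those sweeps. The entries of $J_r$ lie in $\mathcal B_{h_0}$. If its kernel is nonzero, it contains a nonzero vector $v=(v_1,\dots,v_N)$ with entries in $\mathcal B_{h_0}$. We show that $J_{r+1}v\ne0$.

Suppose otherwise, and let $Y_k$ end sweep $r+1$. Differentiating (2) in the direction $v$ gives

$$0=\sum_eG(k,e)\Big[\sigma(z_e)\,v_{s(e)}+\sigma'(z_e)\,(\partial_vz_e)\,a_{s(e)}\Big].\tag{5}$$

Group the terms with equal $z_e$. Define the level of a group as the least $h$ with $z_e\in T_h$. For a group of level $h>h_0$, the coefficients of $\sigma$ and $\sigma'$ lie in $\mathcal B_{h-1}$. So do all terms of lower level.

If some group of level above $h_0$ had a nonzero coefficient, take the highest such level $h$. By (F1), equation (5) would contradict Lemma 5 with $T=T_{h-1}$, $S=T_h$ and $\mathcal B=\mathcal B_{h-1}$. Hence all these coefficients vanish.

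For each $s$, consider its second update evaluation in sweep $r+1$. Its level exceeds $h_0$, by Lemma 6(ii). By (F2) and Lemma 2, the coefficient of its sigmoid in (5) is a positive multiple of $v_s$. Thus $v=0$, a contradiction.

Every sweep therefore lowers the dimension of the kernel until it is zero, and $Nn$ sweeps suffice.

**Step 2: Reduction to an identity between functions.**

Fix a candidate run and mark its quantities with primes. The set

$$\{(a,a'):Y_k(a)=Y'_k(a')\text{ for all }k\le K\}$$

is real-analytic, so it is a countable union of analytic submanifolds [17]. By Sard's theorem, the critical values of the projection $(a,a')\mapsto a$ on each submanifold form a null set. Discard these null sets for the countably many pairs of a true schedule and a candidate run.

Through every remaining point $(a,a')$ there is an analytic section $\varphi$, defined on a ball $U$, with

$$Y_k(a)=Y_k'(\varphi(a)),\qquad a\in U,\quad k\le K.\tag{6}$$

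It remains to show that $\varphi$ permutes the samples and multiplies them by positive constants. From now on, primed quantities are functions on $U$ through $\varphi$.

Let $J'$ be the Jacobian of $(Y'_1,\dots,Y'_{K_0})$ with respect to $a'$, evaluated at $\varphi(a)$. By (6), the chain rule and Step 1, it has full column rank over $\mathcal M$.

**Step 3: Lemma 5 applies to the two runs together.**

Let $T$ be spanned over $\mathbb Q$ by $\mathbb R$ and by the functions $z_e,z'_{e'}$ of both runs up to their $K_0$-th observed broadcasts. Define $S$ likewise, up to the $K$-th. Put $\mathcal B=\mathbb R(a,\varphi(a),\exp T)$. Then $d=\dim T/\mathbb R\le2N\ell$, and (2) gives $T\subset\mathcal B$ and $S\subset\mathcal B(\exp S)$. We claim that

$$\operatorname{trdeg}\mathcal B\le Nn+d.\tag{7}$$

The field $\mathcal B$ has characteristic zero and finite transcendence degree. That degree equals the dimension of the space of $\mathbb R$-derivations $D:\mathcal B\to\mathcal B$. Let $w_1,\dots,w_d$ be a basis of $T/\mathbb R$, and consider the linear map

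$$D\mapsto\Big(Da,\ \big(D(\exp w_l)-\exp(w_l)\,Dw_l\big)_{l\le d}\Big)\in\mathcal B^{Nn+d}.$$

If $D$ is in its kernel, then $D\exp z=\exp(z)\,Dz$ for all $z\in T$. By induction along (2), $D$ obeys the ordinary chain rule through both runs up to the $K_0$-th broadcast. Since $Da=0$, it annihilates these quantities of the true run. Equation (6) then gives $J'\,D\varphi=0$, so $D\varphi=0$.

Thus $D$ annihilates the corresponding quantities of the candidate run too. It vanishes on $T$ and $\exp T$, and hence on $\mathcal B$. The map is injective, which proves (7).

**Step 4: The map $\varphi$ is linear.**

Let $Y_k$ end pass $2N\ell+3$, and fix a sample $s$. Its update evaluations $A_2,\dots,A_{d+2}$ precede that pass. By Lemma 6(ii), their $d+1$ functions $z$ are independent modulo constants. One of them, say $z_e$, lies outside $T$.

Expand both sides of (6) by (2). Terms with argument in $T$ belong to $\mathcal B$. Using $\sigma(-z)=1-\sigma(z)$ and Lemma 5, we may compare the coefficients of $\sigma(z_e)$. By (F1), (F2) and Lemma 2,

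$$\mu_s\,a_s=\sum_{e':\ z'_{e'}=\pm z_e}\pm\,G'(k,e')\,\varphi_{s(e')}(a)\tag{8}$$

for a constant $\mu_s>0$.

Hence $a=M\varphi(a)$ for a constant $N\times N$ matrix $M$ acting on the sample index. Since $a$ ranges over an open set, $M$ is invertible. Thus $\varphi=M^{-1}$ is linear. By analytic continuation, (6) and the identities $z'_{e'}=\pm z_e$ hold on all of $\mathbb R^{Nn}$.

**Step 5: The map $\varphi$ is a permutation with positive scalings.**

If the evaluations in (8) all belong to one sample $s'$, then $\varphi_{s'}(a)$ is a constant multiple of $a_s$.

Otherwise they involve two different samples $s'$ and $s''$. Restrict all feature vectors to the first coordinate axis, so that $a_s$, $\varphi_{s'}$ and $\varphi_{s''}$ become linear forms in $N$ variables. By (2) and Lemma 2, the quadratic Taylor term of $z_e$ at zero is nonzero and divisible by $a_s$. The identities $z'_{e'}=\pm z_e$ show that it is also divisible by $\varphi_{s'}$ and $\varphi_{s''}$. These two forms are not proportional, because $M$ is invertible. By unique factorization, one of them is proportional to $a_s$.

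In either case, $\varphi_{\pi(s)}(a)=c_sa_s$ for some index $\pi(s)$ and some constant $c_s\ne0$. Different samples give different indices, so $\pi$ is a permutation.

Finally, set all samples other than $s$ to zero in (6). By (2), $Y_k$ is a positive multiple of $a_s$, and $Y_k'$ is a nonnegative multiple of $c_sa_s$. Hence $c_s>0$. □
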